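\documentclass[11pt,a4paper]{article}

\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\ii}{\mathrm i}

\title{Ghost Stochastic Approximation without the Sard Condition:\\
Convergence and a Sharp Stepsize Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
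Ghost stochastic approximation treats nonconvex problems with expectation
inequality constraints by following a noisy solution of a relaxed quadratic
program. Stationarity of all its accumulation points has so far been proved
only under a weak Sard condition on the stationary objective values. We
determine when this condition can be dropped, keeping all other hypotheses.
For nonincreasing Robbins--Monro stepsizes $\gamma^\nu$, almost-sure
convergence to the Karush--Kuhn--Tucker set holds on every problem if and
only if $\sum_\nu(\gamma^\nu)^{3/2}<\infty$. For stepsizes of order
$\nu^{-p}$, this means $p>2/3$. Necessity is shown by a problem with two
convex constraints, identity curvature, and bounded i.i.d.\ noise. The
failure is caused by the relaxation, and it can be repaired. If the
relaxation is made quadratic in the constraint violation near the feasible
set, convergence holds for all Robbins--Monro stepsizes, with no Sard
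condition and no stronger constraint qualification. The unmodified method has
the same property under a constant rank condition. In each positive case the
objective values converge and the stepsize-weighted squared direction norms
have a finite expected sum.
\end{abstract}

\section{Introduction}\label{s:intro}

This paper concerns the program
\begin{equation}\label{eq:prob}
  \min_{x\in\RR^n}F(x)\qquad\text{subject to}\qquad
  C_i(x)\le0,\quad i=1,\ldots,m,
\end{equation}
in which $F(x)=\EE[f(x,\xi)]$ and $C_i(x)=\EE[c_i(x,\zeta)]$ have Lipschitz
gradients and may be nonconvex. The ghost-penalty method of
\cite{ghost2021} attaches to each point $x$ a direction $d(x)$. It minimizes
a quadratic model of $F$ over linearized constraints whose right-hand side is
relaxed from $0$ to a number $\kappa(x)\ge0$. Choudhary, Facchinei,
Kungurtsev, Lampariello, and Scutari \cite{source} analyze the stochastic
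version
\[
  x^{\nu+1}=x^\nu+\gamma^\nu\bigl(d(x^\nu)+M_\nu\bigr),
\]
with Robbins--Monro stepsizes and martingale-difference noise of bounded
conditional variance.

Their main result \cite[Theorem~3.8]{source} assumes bounded iterates and the
extended Mangasarian--Fromovitz constraint qualification (eMFCQ). It gives
asymptotic feasibility and $\liminf_\nu\|d(x^\nu)\|=0$ almost surely. The
conclusions that $d(x^\nu)\to0$, that $F(x^\nu)$ converges, and that all
accumulation points are Karush--Kuhn--Tucker (KKT) points need one more
hypothesis. This is the \emph{weak Sard condition}: the set of objective
values at KKT points has empty interior. Lipschitz gradients do not imply it,
as examples of Whitney's type show \cite{whitney1935}. The analysis also
leaves open whether $\sum_\nu\gamma^\nu\|d(x^\nu)\|^2$ is finite, even under
this hypothesis \cite[Remark~3.9]{source}.

Sard conditions are customary in the dynamical-systems approach to stochastic
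approximation \cite{benaim1999,ddkl2020}, and for general path-differentiable
functions the subgradient method can have noncritical accumulation points
\cite{rios2022}. They are unnecessary for stochastic gradient descent
\cite{bt2000}. Li and Milzarek \cite{limilzarek2022} also avoid them for
proximal and model-based methods, using the Moreau envelope as in
\cite{dd2019}. In stochastic sequential quadratic programming, the KKT
residual is known to vanish almost surely for deterministic equality
constraints \cite{fang2022}. The methods of \cite{curtis2023,gao2025} allow
in addition deterministic bounds, which all iterates satisfy. For expectation
inequalities, Fang, Na, Demmel, and Lavaei \cite{fang2026} recently proved
finite-horizon rates and an almost-sure result of liminf type. These works
use other algorithms and other oracles, and they do not decide whether the
Sard condition is needed in \cite{source}. We answer that question within the
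oracle model of \cite{source}.

Our first result, Theorem~\ref{th:conv}, gives all the conclusions of
\cite[Theorem~3.8]{source} without the Sard condition, together with
$\sum_\nu\gamma^\nu\EE\|d(x^\nu)\|^2<\infty$, in each of three cases:
\begin{enumerate}
\item[(a)] the stepsizes are nonincreasing and
      $\sum_\nu(\gamma^\nu)^{3/2}<\infty$;
\item[(b)] the constant rank condition holds at the KKT points;
\item[(c)] the slack in the relaxation is multiplied by $\min\{1,\phi(x)\}$,
      where $\phi$ is the maximum constraint violation.
\end{enumerate}
Cases (b) and (c) allow every Robbins--Monro sequence. Case (c) requires
no additional subproblem and no additional assumption on the problem. Case (a) refines the
signed-noise argument of \cite{source}. Cases (b) and (c) rest on a
differentiable Lyapunov function for $d$, which exists although $d$ and the
curvature matrix are merely continuous.

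Our second result, Theorem~\ref{th:counter}, shows that (a) is exact. For
\emph{every} nonincreasing Robbins--Monro sequence with
$\sum_\nu(\gamma^\nu)^{3/2}=\infty$, we construct a problem that satisfies
all hypotheses of \cite{source} except the Sard condition. On it, the
unmodified method has a non-KKT accumulation point with probability
as close to one as desired. One of its two constraints is redundant, and by
(b), deleting that constraint restores the convergence guarantee.

Section~\ref{s:directions} contains the deterministic estimates.
Section~\ref{s:conv} proves the convergence theorem, and
Section~\ref{s:counter} constructs the counterexample.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_b$ for the
$\ell_b$ norm. The parts $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$ are taken
componentwise for vectors. The columns of $\nabla C(x)$ are the gradients
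$\nabla C_i(x)$. Accumulated stepsizes are denoted by
$T_{k,\nu}:=\sum_{j=k}^{\nu-1}\gamma^j$.

\section{Relaxed directions and regularity}\label{s:directions}

The parameters $\lambda\in(0,1)$ and $0<\rho<\beta$ are fixed throughout,
and $B_\beta:=\{z:\|z\|_\infty\le\beta\}$. The three numbered assumptions of
this paper are Assumptions~2.1, 3.1, and~3.2 of \cite{source}.

\begin{assumption}[Smoothness and curvature]\label{as:lip}
On an open convex set $U\subseteq\RR^n$, the functions $F,C_1,\ldots,C_m$
have $L$-Lipschitz gradients, where $L>0$. The map $H$ is continuous on $U$
with symmetric values, and $cI\preceq H(x)\preceq\overline cI$ for constants
$0<c\le\overline c$.
\end{assumption}

Let $\widehat C_i(x,z):=C_i(x)+\nabla C_i(x)^Tz$, and put
\[
  \phi(x):=\max_i\,(C_i(x))_+,\qquad
  q(x):=\min_{\|z\|_\infty\le\rho}\max_i\,(\widehat C_i(x,z))_+ .
\]
We consider two relaxations:
\begin{align}
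 \kappa(x)&=q(x)+(1-\lambda)\bigl(\phi(x)-q(x)\bigr)
   &&\text{(standard)},\label{eq:standard}\\
 \kappa(x)&=q(x)+(1-\lambda)\min\{1,\phi(x)\}\bigl(\phi(x)-q(x)\bigr)
   &&\text{(damped)}.\label{eq:damped}
\end{align}
The standard one is that of \cite{ghost2021,source}. Both are continuous and
satisfy $0\le q\le\kappa\le\phi$. In either case let $\theta:=\phi-\kappa$.
For $k\ge q(x)$, the program
\begin{equation}\label{eq:qp}
 \min_{z\in B_\beta}\ \nabla F(x)^Tz+\tfrac12z^TH(x)z
 \quad\text{subject to}\quad\widehat C_i(x,z)\le k,\quad i=1,\ldots,m,
\end{equation}
is feasible and has a unique solution $d(x;k)$. The population direction is
$d(x):=d(x;\kappa(x))$. All these vectors have norm at most
$B_d:=\sqrt n\,\beta$. We denote the set of feasible KKT points of
\eqref{eq:prob} by $\cS$.

\subsection{Constraint qualifications and uniform estimates}

\begin{definition}[Constraint qualifications]
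Let $I(x):=\{i:C_i(x)=\phi(x)\}$. We say that eMFCQ holds at $x$ if some
vector $z$ satisfies $\nabla C_i(x)^Tz<0$ for all $i\in I(x)$. The constant
rank condition (CRCQ) of \cite{janin1984} holds at a feasible point $\bar x$
if, for every $J\subseteq I(\bar x)$, the rank of
$\{\nabla C_i(x)\}_{i\in J}$ is constant for $x$ near $\bar x$.
\end{definition}

CRCQ holds if the constraints are affine or the active gradients are linearly
independent. For $m=1$ it follows from eMFCQ.

In the rest of this section, Assumption~\ref{as:lip} holds, $\chi\subset U$
is a compact set on which eMFCQ holds, and $G>0$ bounds every
$\|\nabla C_i\|$ on $\chi$. The next lemma is essentially
\cite[Lemmas~2.3 and~2.4]{source}. We give the proof because we need both
relaxations and other values of $k$.

\begin{lemma}[Multipliers, continuity, and descent]\label{lem:basic}
For either relaxation there are $\delta_0>0$, $a_0\in(0,1)$, and
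$\Lambda>0$ such that the following hold, with
$\chi_0:=\{x\in\chi:\phi(x)\le\delta_0\}$.
\begin{enumerate}
\item We have $q=0$ on $\chi_0$, and
\begin{equation}\label{eq:phi-d}
  a_0\phi(x)\le\theta(x)\le G\|d(x)\|\qquad(x\in\chi).
\end{equation}
\item If $x\in\chi$ and $k=\kappa(x)$, or if $x\in\chi_0$ and $k\ge0$, then
$d=d(x;k)$ has a multiplier $\mu\ge0$ with $\|\mu\|_1\le\Lambda$,
$\mu_i(\widehat C_i(x,d)-k)=0$ for all $i$, and
\begin{equation}\label{eq:vi}
 \bigl(\nabla F(x)+H(x)d+\nabla C(x)\mu\bigr)^T(z-d)\ge0
 \qquad(z\in B_\beta).
\end{equation}
\item The map $d$ is continuous on $\chi$, its zero set there is
$\cS\cap\chi$, and
\begin{equation}\label{eq:descent}
  \nabla F(x)^Td(x)\le-c\|d(x)\|^2+\Lambda\theta(x)\qquad(x\in\chi).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\widetilde q(x):=\min_{\|z\|_\infty\le\rho}\max_i\widehat
C_i(x,z)$ is continuous, and $q=\widetilde q_+$. A small multiple of an eMFCQ
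vector shows that $\widetilde q<\phi$ on $\chi$. By compactness,
$\widetilde q\le\phi-2\delta_0$ on $\chi$ for some $\delta_0\in(0,1]$. Hence
$\widetilde q\le-\delta_0$ on $\chi_0$, and
$\theta\ge\lambda(\phi-q)\ge\lambda\min\{\phi,2\delta_0\}$ on $\chi$. As
$\phi$ is bounded on $\chi$, the first inequality of \eqref{eq:phi-d}
follows. The second is trivial if $\phi(x)=0$. Otherwise, any $i\in I(x)$
gives $\theta=C_i-\kappa\le-\nabla C_i^Td$.

On $\chi\setminus\chi_0$ we have $\kappa-q\ge(1-\lambda)\delta_0^2$. So in
both situations of the second assertion, a minimizer $\bar z$ in the
definition of $\widetilde q(x)$ satisfies the constraints of \eqref{eq:qp}
with slack at least $(1-\lambda)\delta_0^2$. Multipliers therefore exist.
Comparing the Lagrangian at $d$ and at $\bar z$ bounds
$(1-\lambda)\delta_0^2\|\mu\|_1$ by the oscillation of the objective of
\eqref{eq:qp} on $B_\beta$, which is bounded uniformly on $\chi$.

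Strict feasibility and convexity make the feasible set defining $d(x)$ a
continuous set-valued map on $\chi$. Berge's theorem and uniqueness give
continuity of $d$. Taking $z=0$ in \eqref{eq:vi} and using complementarity
yields $\nabla F^Td\le-d^THd+\sum_i\mu_i(C_i-\kappa)$, which implies
\eqref{eq:descent}. If $d(x)=0$, then $x$ is feasible by \eqref{eq:phi-d}.
At a feasible point $\kappa=0$, and optimality of $z=0$ in \eqref{eq:qp} is
equivalent to the KKT conditions of \eqref{eq:prob}.
\end{proof}

\subsection{Sensitivity to the relaxation}

Under eMFCQ alone, relaxing the constraints by $k$ moves the direction by
$O(\sqrt k)$. We need a better estimate near the KKT set.

\begin{lemma}[Distance to the unrelaxed direction]\label{lem:sens}
Suppose that the relaxation is damped, or that CRCQ holds at every point of
$\cS\cap\chi$. Then there is $K_0<\infty$ such that
\begin{equation}\label{eq:calm}
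  \|d(x)-d(x;0)\|^2\le K_0\,\phi(x)\|d(x)\|\qquad(x\in\chi_0).
\end{equation}
\end{lemma}
\begin{proof}
Let $x\in\chi_0$ and $k,k'\ge0$, with multipliers $\mu,\mu'$. Test each of
the two inequalities \eqref{eq:vi} at the other solution and add them.
Feasibility and complementarity give
\begin{equation}\label{eq:holder}
 c\|d(x;k)-d(x;k')\|^2\le(k'-k)\bigl(\|\mu\|_1-\|\mu'\|_1\bigr)
 \le\Lambda|k-k'|.
\end{equation}
The damped relaxation satisfies $\kappa\le\phi^2$ on $\chi_0$. For it,
\eqref{eq:calm} follows from \eqref{eq:holder} and \eqref{eq:phi-d}.

Now assume CRCQ and fix $\bar x\in\cS\cap\chi$. Let $x\in\chi_0$ be close to
$\bar x$ and let $k\in[0,\kappa(x)]$. By \eqref{eq:holder} and continuity of
$d$, the vector $d(x;k)$ is small, uniformly in $k$. Thus the box and the
constraints outside $I(\bar x)$ are inactive. By Carath\'eodory's theorem for
cones, some multiplier is supported on a set $J\subseteq I(\bar x)$ of active
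constraints whose gradients at $x$ are linearly independent. Then
\[
 \begin{pmatrix}H(x)&\nabla C_J(x)\\ \nabla C_J(x)^T&0\end{pmatrix}
 \begin{pmatrix}d(x;k)\\ \mu_J\end{pmatrix}
 =\begin{pmatrix}-\nabla F(x)\\ (k-C_i(x))_{i\in J}\end{pmatrix}.
\]
By CRCQ these gradients are also independent at $\bar x$. Hence the finitely
many matrices that can occur have uniformly bounded inverses near $\bar x$.
For fixed $x$, the map $k\mapsto d(x;k)$ is therefore a continuous selection
from finitely many affine maps with uniformly bounded slopes. Two distinct
affine maps agree at one point at most, so the selection is piecewise affine
with the same bound on its slopes. It follows that
$\|d(x)-d(x;0)\|\le K\kappa(x)\le K\phi(x)$ near $\bar x$, for a constant
$K$. With \eqref{eq:phi-d}, this gives \eqref{eq:calm} near $\bar x$.

Finitely many such open neighborhoods cover $\cS\cap\chi$. On the remaining
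compact part of $\chi_0$, the norm $\|d\|$ has a positive lower bound. There
\eqref{eq:calm} follows from \eqref{eq:holder} and $\kappa\le\phi$.
\end{proof}

\section{Stochastic approximation without the Sard condition}\label{s:conv}

Let $(\cF_\nu)$ be a filtration and let $x^0$ be $\cF_0$-measurable. The
iteration is
\begin{equation}\label{eq:iter}
  x^{\nu+1}=x^\nu+\gamma^\nu\bigl(d(x^\nu)+M_\nu\bigr),
\end{equation}
with deterministic stepsizes such that
\begin{equation}\label{eq:rm}
  0<\gamma^\nu\le1,\qquad\sum_\nu\gamma^\nu=\infty,\qquad
  \sum_\nu(\gamma^\nu)^2<\infty.
\end{equation}

\begin{assumption}[Direction noise]\label{as:noise}
Each $M_\nu$ is $\cF_{\nu+1}$-measurable. For some $\sigma>0$ and all $\nu$,
$\EE[M_\nu\mid\cF_\nu]=0$ and $\EE[\|M_\nu\|^2\mid\cF_\nu]\le\sigma^2$ almost
surely.
\end{assumption}

\begin{assumption}[Compactness and eMFCQ]\label{as:bound}
Almost surely, all iterates belong to a deterministic compact set
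$\chi\subset U$ on which eMFCQ holds.
\end{assumption}

The increments $u^\nu:=x^{\nu+1}-x^\nu$ then satisfy
\begin{equation}\label{eq:increment}
  \EE[\|u^\nu\|^2\mid\cF_\nu]\le(B_d^2+\sigma^2)(\gamma^\nu)^2.
\end{equation}
Assumptions~\ref{as:lip}, \ref{as:noise}, and~\ref{as:bound} and the
conditions \eqref{eq:rm} are in force throughout this section.

\subsection{Auxiliary lemmas}

\begin{lemma}[Robbins and Siegmund \cite{rs1971}]\label{lem:rs}
Let $Y_\nu,a_\nu,b_\nu$ be nonnegative and $\cF_\nu$-measurable. Suppose that
$\EE[Y_{\nu+1}\mid\cF_\nu]\le Y_\nu-a_\nu+b_\nu$ and $\sum_\nu b_\nu<\infty$
almost surely. Then, almost surely, $Y_\nu$ has a finite limit and
$\sum_\nu a_\nu<\infty$.
\end{lemma}

The following excursion argument is standard; compare \cite{bt2000,source}.

\begin{lemma}[From summability to convergence]\label{lem:excursion}
If $\sum_\nu\gamma^\nu\|d(x^\nu)\|^2<\infty$ almost surely, then
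$d(x^\nu)\to0$ almost surely.
\end{lemma}
\begin{proof}
The martingale $\sum_\nu\gamma^\nu M_\nu$ is bounded in $L^2$, so it
converges almost surely. Thus $\|x^\nu-x^k\|\le B_dT_{k,\nu}+o(1)$ as
$k\to\infty$, uniformly in $\nu\ge k$. Fix $\epsilon>0$. By uniform
continuity of $d$ on $\chi$, there is $h>0$ such that
$\|d(x^\nu)-d(x^k)\|\le\epsilon$ whenever $k$ is large, $\nu\ge k$, and
$T_{k,\nu}\le h$. Each large $k$ with $\|d(x^k)\|\ge2\epsilon$ therefore
satisfies $\sum_{\nu\ge k}\gamma^\nu\|d(x^\nu)\|^2\ge\epsilon^2h$. Only
finitely many such $k$ can exist.
\end{proof}

\subsection{The ghost penalty with discounted noise}

In \cite[Lemma~3.6]{source}, the accumulated noise is subtracted from each
constraint before the maximum is taken. We subtract a discounted sum instead,
a device also used for max-norm contractions \cite{tsitsiklis1994}. Define
$S_0:=0\in\RR^m$ and
\begin{gather*}
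 S_{\nu+1}:=(1-\gamma^\nu)S_\nu+\gamma^\nu\nabla C(x^\nu)^TM_\nu,\\
 \Phi_\nu:=\max_i\bigl(C_i(x^\nu)-S_{\nu,i}\bigr)_+,\qquad
 W_\nu:=F(x^\nu)+\Lambda\Phi_\nu.
\end{gather*}

\begin{lemma}[Discounted-noise estimates]\label{lem:discount}
We have $S_\nu\to0$ almost surely. With
$K_1:=\frac L2(1+\Lambda)(B_d^2+\sigma^2)$,
\begin{equation}\label{eq:W-step}
 \EE[W_{\nu+1}\mid\cF_\nu]\le W_\nu-c\gamma^\nu\|d(x^\nu)\|^2
   +\Lambda\gamma^\nu\|S_\nu\|+K_1(\gamma^\nu)^2.
\end{equation}
If the stepsizes are nonincreasing, then for every $N$,
\begin{equation}\label{eq:S-sum}
 \sum_{\nu<N}\gamma^\nu\EE\|S_\nu\|
 \le\sqrt m\,G\sigma\Bigl(2+\sum_{\nu<N}(\gamma^\nu)^{3/2}\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
Write $\gamma=\gamma^\nu$. Smoothness and the inequality
$\nabla C_i^Td\le\kappa-C_i$ give
\[
 C_i(x^{\nu+1})-S_{\nu+1,i}\le(1-\gamma)\bigl(C_i(x^\nu)-S_{\nu,i}\bigr)
   +\gamma\kappa(x^\nu)+\tfrac L2\|u^\nu\|^2.
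\]
Since $\kappa\ge0$ and $\Phi_\nu\ge\phi(x^\nu)-\|S_\nu\|$, we obtain
\[
 \Phi_{\nu+1}\le(1-\gamma)\Phi_\nu+\gamma\kappa(x^\nu)+\tfrac L2\|u^\nu\|^2
 \le\Phi_\nu-\gamma\theta(x^\nu)+\gamma\|S_\nu\|+\tfrac L2\|u^\nu\|^2.
\]
Add $\Lambda$ times this to the descent inequality for $F$. Then
\eqref{eq:descent} and \eqref{eq:increment} yield \eqref{eq:W-step}.

Conditional centering of the noise gives
\[
 \EE[\|S_{\nu+1}\|^2\mid\cF_\nu]\le(1-\gamma)\|S_\nu\|^2+mG^2\sigma^2\gamma^2.
\]
By Lemma~\ref{lem:rs}, $\|S_\nu\|^2$ converges and
$\sum_\nu\gamma^\nu\|S_\nu\|^2<\infty$. The limit must be zero.

For nonincreasing stepsizes, let
$y_\nu:=\max\{\EE\|S_\nu\|^2/(mG^2\sigma^2),\gamma^\nu\}^{1/2}$. Both entries
in the maximum defining $y_{\nu+1}$ are at most
$(1-\gamma)y_\nu^2+\gamma^2$. Concavity of the square root and
$y_\nu\ge\sqrt\gamma$ imply
\[
 y_{\nu+1}\le y_\nu+\frac{\gamma^2-\gamma y_\nu^2}{2y_\nu}
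 \le y_\nu-\tfrac12\gamma y_\nu+\tfrac12\gamma^{3/2}.
\]
Summing, and using $y_0\le1$ and $\EE\|S_\nu\|\le\sqrt m\,G\sigma y_\nu$,
proves \eqref{eq:S-sum}.
\end{proof}

\subsection{A differentiable ghost penalty}

The term $\gamma^\nu\|S_\nu\|$ in \eqref{eq:W-step} comes from the kink of
the penalty. Under \eqref{eq:calm} it can be avoided. We combine two known
smoothing tools: the Moreau envelope, used as a Lyapunov function in
\cite{dd2019,limilzarek2022}, and a squared $\ell_b$ norm with large $b$,
used for max-norm contractions in \cite{chen2020}. The work lies in proving
descent along $d$, which is not a subgradient direction and is computed in
the variable metric $H$.

\begin{lemma}[Differentiable Lyapunov function]\label{lem:smooth}
Suppose \eqref{eq:calm} holds. Then there are a function $V\in C^1(U)$ and a
constant $L_V$ such that $V=F$ on $\cS\cap\chi$ and, for all $x,x'\in\chi$,
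\begin{align}
 V(x')&\le V(x)+\nabla V(x)^T(x'-x)+\tfrac12L_V\|x'-x\|^2,\label{eq:V-upper}\\
 \nabla V(x)^Td(x)&\le-\tfrac c8\|d(x)\|^2.\label{eq:V-descent}
\end{align}
\end{lemma}
\begin{proof}
Choose a compact convex set $X\subset U$ that contains the closed
$\delta_1$-neighborhood of $\chi$, for some $\delta_1>0$. Let
$W:=F+\Lambda\phi$ and $\ell:=L(1+\Lambda)$. On $X$, the function
$W+\frac\ell2\|\cdot\|^2$ is convex, and $W$ has a Lipschitz constant $G_W$.
Fix $t\in(0,1]$, and then $K$, such that
\[
 t\le\frac c{8\ell},\qquad tB_d\le\frac{\delta_1}2,\qquad
 K\ge\frac{5\ell}t+\frac{2\overline c^{\,2}}c,\qquad
 \frac{2G_W}K\le\min\Bigl\{\beta,\frac{\delta_1}2\Bigr\}.
\]
Define $E(x):=\min_{y\in X}\{W(y)+\frac K2\|y-x\|^2\}$. The minimizer is
unique; call it $x+p(x)$. By Danskin's theorem, $E$ is $C^1$ with
$\nabla E=-Kp$. Using $x+p(x)$ as a trial point at $x'$ shows that $E$
satisfies \eqref{eq:V-upper} with constant $K$. For $x\in\chi$, the trial
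point $y=x$ gives $\|p(x)\|\le2G_W/K$.

\paragraph{The unrelaxed direction.}
Fix $x\in\chi_0$, and write $p=p(x)$, $d_0=d(x;0)$, and $H=H(x)$. The convex
model
\[
 \widehat W(z):=F(x)+\nabla F(x)^Tz+\Lambda\max_i\,(\widehat C_i(x,z))_+
\]
satisfies $|W(x+z)-\widehat W(z)|\le\frac\ell2\|z\|^2$ for $x+z\in X$. Let
$\mu$ be the multiplier of $d_0$. Since $\|\mu\|_1\le\Lambda$ and
$p\in B_\beta$, complementarity and \eqref{eq:vi} give
\begin{equation}\label{eq:model}
 \widehat W(p)-\widehat W(d_0)
 \ge\bigl(\nabla F(x)+\nabla C(x)\mu\bigr)^T(p-d_0)\ge d_0^TH(d_0-p).
\end{equation}
Set $z:=(1-t)p+td_0$, so that $x+z\in X$. The function minimized in $E(x)$ is
$(K-\ell)$-strongly convex. Comparing its values at $x+z$ and $x+p$ yields
\[
 Kp^T(z-p)\ge W(x+p)-W(x+z)-\tfrac\ell2\|z-p\|^2.
\]
Both $\|z\|^2$ and $\|z-p\|^2$ are at most $2\|p\|^2+2t^2\|d_0\|^2$.
Replace $W$ by its model, use convexity of the model and \eqref{eq:model},
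and divide by $t$. The result is
\[
 Kp^T(d_0-p)\ge d_0^TH(d_0-p)-\frac{5\ell}{2t}\|p\|^2-2\ell t\|d_0\|^2.
\]
Moreover, $d_0^THp\le\frac c4\|d_0\|^2+(\overline c^{\,2}/c)\|p\|^2$. By the
choice of $t$ and $K$,
\begin{equation}\label{eq:angle}
  Kp^Td_0\ge\tfrac K2\|p\|^2+\tfrac c2\|d_0\|^2.
\end{equation}
At a KKT point $d_0=0$, so $p=0$ and $E(x)=F(x)$.

\paragraph{The relaxed direction.}
Let $d=d(x)$ and $\Delta:=\|d-d_0\|$. We have
$K\|p\|\Delta\le\frac K2(\|p\|^2+\Delta^2)$ and
$\|d_0\|^2\ge\frac12\|d\|^2-\Delta^2$. Hence \eqref{eq:angle} and
\eqref{eq:calm} imply
\begin{equation}\label{eq:E-descent}
 \nabla E(x)^Td\le-\tfrac c4\|d\|^2+\tfrac12(K+c)K_0\,\phi(x)\|d\|
 \qquad(x\in\chi_0).
\end{equation}

\paragraph{The feasibility term.}
Choose $b\ge2$ with $(1-a_0)m^{1/b}\le1-a_0/2$. Put $N(x):=\|C(x)_+\|_b$ and
$\Psi:=\frac12N^2$. Then $\nabla\Psi=\sum_i\omega_i\nabla C_i$, where
$\omega_i=N^{2-b}(C_i)_+^{b-1}$, and $\omega=0$ if $N=0$. The gradient of
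$\frac12\|\cdot\|_b^2$ is Lipschitz, being homogeneous of degree one and
$C^1$ away from the origin. Thus $\nabla\Psi$ is Lipschitz on $X$. H\"older's
inequality gives $\|\omega\|_1\le m^{1/b}N$. On $\chi$ we also have
$\kappa\le(1-a_0)\phi$ and $\phi\le N$, so
\begin{equation}\label{eq:Psi-descent}
 \nabla\Psi^Td\le\sum_i\omega_i(\kappa-C_i)=\kappa\|\omega\|_1-N^2
 \le-\tfrac12a_0\phi^2.
\end{equation}

Take $V:=E+K'\Psi$ with $K'$ large. On $\chi_0$, inequality
\eqref{eq:V-descent} follows from \eqref{eq:E-descent},
\eqref{eq:Psi-descent}, and Young's inequality. On $\chi\setminus\chi_0$,
\[
 \nabla V^Td\le2G_WB_d-\tfrac12K'a_0\delta_0^2\le-\tfrac c8B_d^2 .
\]
Both summands of $V$ satisfy an inequality of the form \eqref{eq:V-upper},
and $\Psi$ vanishes at feasible points.
\end{proof}

\subsection{Almost-sure stationarity}

\begin{theorem}[Convergence to the KKT set without the Sard condition]
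\label{th:conv}
Let $(x^\nu)$ be generated by \eqref{eq:iter}--\eqref{eq:rm} with either
relaxation, under Assumptions~\ref{as:lip}, \ref{as:noise},
and~\ref{as:bound}. Suppose that at least one of the following holds:
\begin{enumerate}
\item[\textup{(a)}] the stepsizes are nonincreasing and
      $\sum_\nu(\gamma^\nu)^{3/2}<\infty$;
\item[\textup{(b)}] CRCQ holds at every point of $\cS\cap\chi$;
\item[\textup{(c)}] the relaxation is the damped one, \eqref{eq:damped}.
\end{enumerate}
Let $\alpha=3/2$ in case \textup{(a)} and $\alpha=2$ in cases \textup{(b)}
and \textup{(c)}. There is a constant $K_*$, depending only on the problem
data, $H$, $\lambda$, $\rho$, $\beta$, $\chi$, and $\sigma$, such that
\begin{equation}\label{eq:rate}
 \sum_{\nu<N}\gamma^\nu\EE\|d(x^\nu)\|^2
 \le K_*\Bigl(1+\sum_{\nu<N}(\gamma^\nu)^\alpha\Bigr)<\infty
 \qquad(1\le N\le\infty).
\end{equation}
Almost surely,
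\[
 \phi(x^\nu)\to0,\qquad d(x^\nu)\to0,\qquad
 \operatorname{dist}(x^\nu,\cS\cap\chi)\to0,
\]
and $F(x^\nu)$ converges. In particular, all accumulation points are KKT
points and share one objective value.
\end{theorem}
\begin{proof}
In case (a), $W_0\le\max_\chi(F+\Lambda\phi)$ and $W_\nu\ge\min_\chi F$.
Taking expectations in \eqref{eq:W-step}, summing, and using \eqref{eq:S-sum}
gives \eqref{eq:rate}. The last two terms of \eqref{eq:W-step} are almost
surely summable, so $W_\nu$ converges by Lemma~\ref{lem:rs}.

In cases (b) and (c), Lemmas~\ref{lem:sens} and~\ref{lem:smooth} apply.
Together with \eqref{eq:increment}, they give
\[
 \EE[V(x^{\nu+1})\mid\cF_\nu]\le V(x^\nu)-\tfrac c8\gamma^\nu\|d(x^\nu)\|^2
   +\tfrac12L_V(B_d^2+\sigma^2)(\gamma^\nu)^2.
\]
Since $V$ is bounded on $\chi$, we get \eqref{eq:rate}, and $V(x^\nu)$
converges by Lemma~\ref{lem:rs}.

In every case, \eqref{eq:rate} and Lemma~\ref{lem:excursion} give
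$d(x^\nu)\to0$. Then $\phi(x^\nu)\to0$ by \eqref{eq:phi-d}. The distance to
$\cS\cap\chi$ tends to zero because this is the zero set of the continuous
map $d$ on the compact set $\chi$. In case (a),
$|W_\nu-F(x^\nu)|\le\Lambda(\phi(x^\nu)+\|S_\nu\|)\to0$. In the other cases,
$V(x^\nu)-F(x^\nu)\to0$ because $V=F$ on $\cS\cap\chi$. Hence $F(x^\nu)$
converges.
\end{proof}

\begin{remark}[Finite horizons]
Keep $\chi$ and $\sigma$ fixed. In cases (b) and (c), taking the first $N$
stepsizes equal to $N^{-1/2}$ in \eqref{eq:rate} gives
$N^{-1}\sum_{\nu<N}\EE\|d(x^\nu)\|^2=O(N^{-1/2})$. In case (a), the choice
$N^{-2/3}$ gives $O(N^{-1/3})$.
\end{remark}

\begin{remark}[The oracle for the damped direction]
In case (c), Assumption~\ref{as:noise} refers to the damped direction.
Damping also removes the kink in \cite[Example~4.8]{source}, which obstructs
multilevel estimation at the feasibility boundary. For $|b|<1/2$, the step map
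$-b+(1-\lambda)b_+$ of that example becomes $-b+(1-\lambda)b_+^2$. Kinks
caused by changes of the active set can remain, so the oracle is still an
assumption, as it is in \cite{source}.
\end{remark}

\section{Why square-summable stepsizes do not suffice}\label{s:counter}

In this section the relaxation is the standard one and $H=I$. We write
\[
 x=(w,y,v,t)\in\RR^2\times\RR^8\times\RR\times\RR=\RR^{12},
\]
identify $\RR^2$ with $\mathbb C$, and denote the last coordinate vector by
$e_t$. For small constants $\eta,\sigma>0$, the constraints and the noise are
\begin{equation}\label{eq:example}
 C_1(x)=g(w)-t,\qquad C_2(x)=-2t,\qquad M_\nu=\sigma\xi_\nu e_t,
\end{equation}
where $g(w):=\eta(3w_1^2+w_2^2)$ and the $\xi_\nu$ are independent uniform
signs. We take $\cF_\nu$ to be generated by $\xi_0,\ldots,\xi_{\nu-1}$. The
vector $e_t$ verifies eMFCQ everywhere.

The mechanism is as follows. The noise makes $t$ fluctuate on the scale
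$\sqrt{\gamma^\nu}$. Suppose that $g(w)$ is below this scale. For positive
$t$, the first constraint carries the multiplier, and $w$ descends
approximately along $F+g$. For negative $t$, the relaxation makes the first
constraint inactive, and $w$ descends along $F$. Switching between two
potentials can drive a steady rotation of $w$; this is the flashing ratchet
of statistical physics \cite{reimann2002}. Each turn supplies work of order
$|w|^2$, which can be of order $\sqrt{\gamma^\nu}$. The total supply is
therefore comparable to $\sum_\nu(\gamma^\nu)^{3/2}$. We use it to carry $y$
around a closed curve of critical points of a function $A$ that is not
constant on the curve. The value $A(y)$ tilts a double well in $v$, so $v$
must pass from one well to the other infinitely often.

\subsection{Construction of the objective}

The first ingredient is classical. The function is of the type found by
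Whitney \cite{whitney1935}, and the curve is an instance of Assouad's
embedding \cite{assouad1983}. Let $|a|_\circ$ denote the distance from $a$ to
$2\pi\mathbb Z$.

\begin{lemma}[A critical curve with nonconstant values]\label{lem:whitney}
There are a $2\pi$-periodic map $\Gamma:\RR\to\RR^8$ and a function
$A:\RR^8\to[-2,2]$ with $L_A$-Lipschitz gradient such that
$A(\Gamma(a))=\cos a$, $\nabla A(\Gamma(a))=0$, and
\begin{equation}\label{eq:snow}
 \tfrac15|a-a'|_\circ^{1/2}\le\|\Gamma(a)-\Gamma(a')\|\le6|a-a'|_\circ^{1/2}
 \qquad(a,a'\in\RR).
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathbf e_0,\ldots,\mathbf e_3$ be the standard basis of
$\mathbb C^4=\RR^8$, and set
\[
 \Gamma(a):=\sum_{j\ge0}2^{-j}\exp(\ii4^ja)\,\mathbf e_{j\bmod4}.
\]
Let $\Delta=|a-a'|_\circ>0$, and choose $k\ge0$ with
$\pi/4<4^k\Delta\le\pi$. The $j$th term of $\Gamma(a)-\Gamma(a')$ has norm
$2^{1-j}|\sin(4^j\Delta/2)|\le\min\{2^j\Delta,2^{1-j}\}$. These norms sum to
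at most $2^{k+1}\Delta+2^{1-k}\le6\sqrt\Delta$. In the component $k\bmod4$,
the term $j=k$ has modulus at least $2^{1-k}\sin(\pi/8)$, and the others
total at most $2^{-k}(\pi+2)/15$. The difference exceeds
$0.4\cdot2^{-k}\ge\sqrt\Delta/5$. This proves \eqref{eq:snow}.

We now use the following case of Whitney's extension theorem
\cite[Chapter~VI, Theorem~4]{stein1970}. If a function $A$ on a compact set
satisfies $|A(y)-A(y')|\le K\|y-y'\|^2$, it has a bounded extension to the
whole space whose gradient is bounded, Lipschitz, and zero on that set. By
\eqref{eq:snow}, this applies to $A(\Gamma(a)):=\cos a$ with $K=25$. Finally,
compose the extension with a smooth map $\RR\to[-2,2]$ that is the identity
on $[-1,1]$.
\end{proof}

Put $\bar t:=\min\{\rho,1\}/16$ and $\sigma:=\lambda\bar t/2$. Let
$\delta,\eta>0$ satisfy
\begin{equation}\label{eq:small}
 \delta\le10^{-2},\qquad\delta L_A\le1,\qquad\eta\le\delta/300,\qquad
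 8\eta\le1-\lambda.
\end{equation}
They will be reduced further in Lemma~\ref{lem:tube}. Fix a smooth
probability density $\omega$ supported in $[0,10^{-4}]$. Constants implied by
$O(\cdot)$ in this section depend only on $\omega$.

\begin{definition}[Admissible profile]
A smooth function $r:[0,\infty)\to(0,\sqrt\sigma\,]$ is admissible if
\[
 0\le-r'\le\delta r,\qquad\sup_s\frac{|r''(s)|}{r(s)}<\infty,\qquad
 s\,r(s)^2\le1,\qquad\int_0^\infty r^2=\infty.
\]
\end{definition}

The profile prescribes the radius $|w|$ after a total rotation by the angle
$s$. It will be chosen last. Given an admissible profile, define
\[
 a(s):=\delta^2\!\int_0^sr^2,\qquad
 Y(s):=\int\omega(u)\,\Gamma(a(s+u))\,du,\qquad Z(s):=(r(s),Y(s))\in\RR^9.
\]
By \eqref{eq:snow}, $\|\Gamma(a(s+u))-\Gamma(a(s))\|\le0.06\,\delta r(s)$ for
$u$ in the support of $\omega$. Putting derivatives on $\omega$, and using
$\int\omega'=\int\omega''=0$, we get
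\begin{equation}\label{eq:Y}
 \|Y(s)-\Gamma(a(s))\|\le0.06\,\delta r(s),\qquad
 \|Z'(s)\|+\|Y''(s)\|=O(\delta r(s)).
\end{equation}

Choose $\psi\in C^\infty(\RR^9)$ with $\psi(z)=\frac12\|z\|^2+\eta/\delta$
for $\|z\|\le\delta/20$ and $\psi(z)=0$ for $\|z\|\ge\delta/10$. Choose
$\psi_0\in C^\infty(\RR)$ equal to $0$ on $(-\infty,1]$ and to $1$ on
$[2,\infty)$. Set $P(0,y):=0$ and, for $w\ne0$,
\[
 P(w,y):=\sum_{s>0:\ w=|w|e^{\ii s}}\psi_0(s)\,r(s)^2\,
   \psi\!\left(\frac{(|w|,y)-Z(s)}{r(s)}\right).
\]
With $h(s):=-\frac12\cos2s-\frac18\sin4s$, the objective is
\begin{equation}\label{eq:F}
 F(x):=t+P(w,y)+\eta|w|^2h(\arg w)
   +\eta\bigl(\tfrac14v^4-\tfrac12v^2-vA(y)\bigr),
\end{equation}
where the third term is zero at $w=0$.

\begin{lemma}[Separation of turns and regularity]\label{lem:regular}
For every admissible profile,
\begin{equation}\label{eq:sep}
 \|Z(s')-Z(s)\|\ge\delta r(s)/4\qquad(s'\ge s+2\pi),
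\end{equation}
and $F$ has a Lipschitz gradient on every ball.
\end{lemma}
\begin{proof}
If $r(s')\le r(s)/2$, then \eqref{eq:sep} is clear. Otherwise,
$a(s')-a(s)\le4\delta^2s'r(s')^2<\pi$, and
\[
 a(s')-a(s)\ge2\pi e^{-4\pi\delta}\delta^2r(s)^2\ge4\delta^2r(s)^2.
\]
Then \eqref{eq:snow} and \eqref{eq:Y} give
$\|Y(s')-Y(s)\|\ge(0.4-0.12)\delta r(s)$, which proves \eqref{eq:sep}.

On the support of a summand of $P$ we have $r(s)/2\le|w|\le2r(s)$. Since
$r(s)\to0$, the sum is locally finite and smooth on $\{w\ne0\}$. By
\eqref{eq:sep}, each point lies in the support of at most one summand. For
$j=1,2$, the $j$th derivatives of $\arg w$ and $|w|$ are $O(|w|^{-j})$ and
$O(|w|^{1-j})$. The chain rule, \eqref{eq:Y}, and admissibility therefore
give a constant $K$, depending on $\psi$, $\psi_0$, and the profile, with
\[
 \|\nabla^jP(w,y)\|\le K|w|^{2-j}\qquad(w\ne0,\ j=0,1,2).
\]
Hence $P$ is $C^1$, with zero gradient on $\{w=0\}$. Its gradient is
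$K$-Lipschitz along segments that avoid this subspace. The subspace has
codimension two, so the bound extends to all segments by continuity. The same
reasoning applies to $|w|^2h(\arg w)$. The remaining terms of $F$ have
Lipschitz gradients on balls by Lemma~\ref{lem:whitney}.
\end{proof}

\subsection{An invariant tube}

Let $\cT$ be the set of points $x$ such that, for some $R>0$ and $s\ge\pi$,
\[
 w=Re^{\ii s},\qquad\|(R,y)-Z(s)\|\le12\eta r(s),\qquad|v|\le2,\qquad
 |t|\le\bar t.
\]
The angle $s=s(x)$ is unique by \eqref{eq:sep}. The integer
$J(x):=\lfloor2s(x)/\pi\rfloor$ counts quarter turns. We write
$d(x)=(d_w,d_y,d_v,d_t)$ and $b(t):=-t_++\lambda t_-$.

\begin{lemma}[One step in the tube]\label{lem:tube}
One can choose $\delta$ and $\eta$, depending only on $\lambda$ and $\beta$
and on the fixed functions $A$ and $\omega$, so that the following holds for
every admissible profile. Let $x\in\cT$, $s=s(x)$, $\gamma\in(0,1]$, and
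$x^+=x+\gamma(d(x)\pm\sigma e_t)$. Then:
\begin{enumerate}
\item $|d_t-b(t)|\le r(s)^2$, $\|d_y\|\le13\eta r(s)$, and
      $d_v=-\eta(v^3-v-A(y))$;
\item $x^+\in\cT$, $|s(x^+)-s|\le4\eta\gamma$, and $J(x^+)\ge J(x)$;
\item $s(x^+)-s\ge\eta\gamma/8$ if $(-1)^{J(x)}t\ge r(s)^2$ or if
      $r'(s)=-\delta r(s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We take $\delta$ small and then $\eta$ small, subject to \eqref{eq:small}.
Write $r=r(s)$, $z=(z_R,z_y):=(R,y)-Z(s)$, and
$\varsigma:=-r'(s)/(\delta r)\in[0,1]$. Since $12\eta<\delta/20$, we have
$P=\frac12\|z\|^2+(\eta/\delta)r(s)^2$ near $x$. In the coordinates
$(R,s,y)$,
\begin{equation}\label{eq:P-der}
 \partial_RP=z_R,\qquad\nabla_yP=z_y,\qquad
 \partial_sP=-z^TZ'(s)-2\eta\varsigma r^2,
\end{equation}
and $g=\eta R^2(2+\cos2s)$. Thus $\nabla_wF$ and $\nabla g$ are $O(\eta r)$,
and
\[
 \eta r^2/2\le g\le4\eta r^2\le(1-\lambda)r^2/2,\qquad r^2\le\bar t/2.
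\]
Also $\|\nabla A(y)\|\le L_A(0.06\,\delta+12\eta)r\le r/10$ by \eqref{eq:Y}.

\paragraph{The subproblem.}
The vector $\rho e_t$ satisfies both unrelaxed linearized constraints. Hence
$q(x)=0$ and $\kappa=(1-\lambda)\phi$, where $2t_-\le\phi\le2t_-+g$. Let $d$
first denote the solution of \eqref{eq:qp} with $k=\kappa$ and without the
box. With multipliers $\mu_1,\mu_2\ge0$,
\[
 d_w=-\nabla_wF-\mu_1\nabla g,\qquad(d_y,d_v)=-\nabla_{(y,v)}F,\qquad
 1+d_t=\mu_1+2\mu_2.
\]
This gives the stated formula for $d_v$ and the bound on $d_y$. Put
\[
 \widehat g:=g+\nabla g^Td_w=g-\nabla g^T\nabla_wF-\mu_1\|\nabla g\|^2
 \le g+O(\eta^2r^2)\le\tfrac32g.
\]
The constraints read $t+d_t\ge\widehat g-\kappa$ and $t+d_t\ge-\kappa/2$. The
second gives $d_t>-1$, so some multiplier is positive. Consequently
\[
 t+d_t=\max\{\widehat g-\kappa,\,-\kappa/2\}.
\]
It follows that $0\le t+d_t+\kappa/2\le\frac32g$. We also have
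$0\le\kappa/2-(1-\lambda)t_-\le g/2$ and $b(t)=-t-(1-\lambda)t_-$. Therefore
$|d_t-b(t)|\le\frac32g\le r^2$, and
$|d_t|\le2\bar t=\min\{\rho,1\}/8$. In particular $\mu_1\le9/8$, which
implies $\widehat g>0$ and $\|(d_w,d_y,d_v)\|=O(\eta)$. For small $\eta$ this
solution lies in $B_\beta$, so it equals $d(x)$. The first assertion follows.

If $t\ge r^2$, then $\kappa=0$ and $t+d_t=\widehat g>0$, so $\mu_2=0$. If
$t\le-r^2$, then $\kappa/2\ge(1-\lambda)r^2>\widehat g$, so the first
constraint is inactive. Thus
\begin{equation}\label{eq:modes}
 t\ge r^2\ \Longrightarrow\ \mu_1\ge\tfrac78,\qquad\qquad
 t\le-r^2\ \Longrightarrow\ \mu_1=0.
\end{equation}

\paragraph{The angular motion.}
Write $d_w=(d_R+\ii Rd_s)e^{\ii s}$. We have
$|h(s)+\mu_1(2+\cos2s)|\le4$ and $R\le9r/8$. Hence \eqref{eq:P-der} and
\eqref{eq:Y} give
\begin{equation}\label{eq:polar}
 \|(d_R,d_y)+z\|\le10\eta r,\qquad d_s=\eta\bigl(\Omega+O(\delta)\bigr),
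\end{equation}
where
\[
 \Omega:=-h'(s)+2\mu_1\sin2s+2\varsigma
 =(2\mu_1-1)\sin2s+\tfrac12-\sin^22s+2\varsigma.
\]
Since $|2\mu_1-1|\le5/4$, we have $2\varsigma-7/4\le\Omega\le15/4$. Moreover,
$\Omega\ge1/4$ in each of the following cases:
\begin{equation}\label{eq:cases}
\begin{aligned}
 &\varsigma=1; &&|\sin2s|\le\tfrac18;\\
 &\sin2s\ge0\text{ and }\mu_1\ge\tfrac78;\qquad
 &&\sin2s\le0\text{ and }\mu_1=0.
\end{aligned}
\end{equation}
Expanding $\log(w^+/w)=\log\bigl(1+\gamma(d_R/R+\ii d_s)\bigr)$ shows that
$w^+=R^+e^{\ii s^+}$ with
\[
 R^+=R+\gamma d_R+O(\gamma\eta^2r),\qquad
 s^+=s+\gamma\eta\bigl(\Omega+O(\delta)\bigr).
\]
Take $\delta$ so small that the last $O(\delta)$ has modulus at most $1/8$.
Then $|s^+-s|\le4\eta\gamma$, and $s^+-s\ge\eta\gamma/8$ in all the cases
\eqref{eq:cases}. A backward crossing of a multiple of $\pi/2$ would have to
start within $4\eta$ of it. There $|\sin2s|\le1/8$, and the step goes
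forward. Hence $\lfloor2s^+/\pi\rfloor\ge J(x)$, and in particular
$s^+\ge\pi$.

\paragraph{Invariance.}
By \eqref{eq:polar} and \eqref{eq:Y}, for small $\delta$,
\[
 \|(R^+,y^+)-Z(s^+)\|\le(1-\gamma)\|z\|+\gamma\eta r\bigl(10+O(\delta)\bigr)
 \le(12-\gamma)\eta r\le12\eta r(s^+).
\]
The last step uses $r(s^+)\ge(1-4\delta\eta\gamma)r$. The map
$v\mapsto v-\gamma\eta(v^3-v-A(y))$ is increasing on $[-2,2]$ and sends both
endpoints into this interval, so $|v^+|\le2$. Finally,
$|t^+|\le(1-\lambda\gamma)\bar t+2\gamma\sigma=\bar t$. Thus $x^+\in\cT$ and
$s(x^+)=s^+$, which proves the second assertion. The third follows from
\eqref{eq:modes} and \eqref{eq:cases}, because $(-1)^{J(x)}\sin2s\ge0$.
\end{proof}

From now on $\delta$ and $\eta$ are fixed. We start at the point $x^0\in\cT$
with $s=\pi$, $(R,y)=Z(\pi)$, and $v=t=0$. All iterates then remain in $\cT$.
Write $s^\nu:=s(x^\nu)$ and $J_\nu:=J(x^\nu)$, and put
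$\underline s_\nu:=\pi J_\nu/2$. The sequence $\underline s_\nu$ is
nondecreasing, and $\underline s_\nu\le s^\nu<\underline s_\nu+\pi/2$.

\subsection{Rotation driven by the noise}

For $\alpha\in\RR$, let $t_\alpha$ be the solution of
$b(t_\alpha)+\sigma\alpha=0$. It has the sign of $\alpha$, and
$|t_\alpha|\ge\sigma|\alpha|$. Define
\[
 D_{k,\nu}(\alpha):=\max_{k\le i\le\nu}
   \Bigl|\sum_{j=k}^{i-1}\gamma^j(\xi_j-\alpha)\Bigr|.
\]

\begin{lemma}[The noisy coordinate]\label{lem:scalar}
On every sample path, for all $\alpha$ and all $k\le\nu$,
\begin{equation}\label{eq:scalar}
 |t^\nu-t_\alpha|\le e^{-\lambda T_{k,\nu}}|t^k-t_\alpha|
   +\lambda^{-1}\bigl(r(\underline s_k)^2+2\sigma D_{k,\nu}(\alpha)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
For $k\le i\le\nu$ let
$\widetilde t_i:=t^i-\sigma\sum_{j=k}^{i-1}\gamma^j(\xi_j-\alpha)$. The
difference quotients of $b$ lie in $[-1,-\lambda]$, and
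$r(s^i)\le r(\underline s_k)$. So Lemma~\ref{lem:tube} gives, for
$k\le i<\nu$,
\[
 |\widetilde t_{i+1}-t_\alpha|\le(1-\lambda\gamma^i)|\widetilde t_i-t_\alpha|
   +\gamma^i\bigl(r(\underline s_k)^2+\sigma D_{k,\nu}(\alpha)\bigr).
\]
Iterate this inequality and use
$|t^\nu-\widetilde t_\nu|\le\sigma D_{k,\nu}(\alpha)$.
\end{proof}

The following constants do not depend on the profile:
\[
 \tau:=\frac{4\pi}\eta+\frac{\log4}\lambda+1,\qquad
 B:=\frac{1+4\sqrt{\tau+1}}\lambda,\qquad
 p_0:=\tfrac14\exp\bigl(-576B^2(\tau+1)\bigr).
\]

\begin{lemma}[Progress in one window]\label{lem:window}
Let $0<\epsilon\le1/(6B)$. Let $k<k'$ be deterministic indices with
$\tau\le T_{k,k'}\le\tau+1$ and $\epsilon^2/16\le\gamma^\nu\le\epsilon^2$ for
$k\le\nu<k'$. The variable $\Xi:=(1+2D_{k,k'}(0)/\epsilon)/\lambda$ satisfies
$\EE\,\Xi^2\le B^2$. On the event $\{r(\underline s_k)^2\le\sigma\epsilon\}$,
\[
 |t^{k'}|\le\tfrac14|t^k|+\sigma\epsilon\,\Xi,\qquad
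 \PP(J_{k'}>J_k\mid\cF_k)\ge p_0\,\mathbf 1_{\{|t^k|\le10B\sigma\epsilon\}}.
\]
\end{lemma}
\begin{proof}
The squared stepsizes in the window sum to at most $(\tau+1)\epsilon^2$, so
Doob's inequality gives the moment bound. The estimate for $t^{k'}$ is
\eqref{eq:scalar} with $\alpha=0$.

For the last claim, condition on $\cF_k$ and suppose that
$|t^k|\le10B\sigma\epsilon$. Set $\alpha:=(-1)^{J_k}6B\epsilon$ and
$\mathcal E:=\{D_{k,k'}(\alpha)\le2\epsilon\sqrt{\tau+1}\}$. Let $\mathbb Q$
be the law of the signs in the window with density
$\prod_\nu(1+\alpha\xi_\nu)$. Under $\mathbb Q$ they are independent with
mean $\alpha$, and Kolmogorov's inequality gives
$\mathbb Q(\mathcal E)\ge1/2$. The window has at most
$16(\tau+1)/\epsilon^2$ steps. By the Cauchy--Schwarz inequality,
\[
 \tfrac14\le\mathbb Q(\mathcal E)^2
 \le\PP(\mathcal E\mid\cF_k)\,(1+\alpha^2)^{k'-k}
 \le\PP(\mathcal E\mid\cF_k)\,e^{576B^2(\tau+1)}.
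\]
Thus $\mathcal E$ has conditional probability at least $p_0$.

On $\mathcal E$, consider the indices $\nu\in[k,k')$ with
$T_{k,\nu}\ge\lambda^{-1}\log4$. For them, \eqref{eq:scalar} gives
\[
 (-1)^{J_k}t^\nu\ge\tfrac34|t_\alpha|-\tfrac14|t^k|-B\sigma\epsilon
 \ge B\sigma\epsilon\ge r(s^\nu)^2.
\]
Their stepsizes sum to at least $4\pi/\eta$. If $J_\nu$ were constant on
$[k,k']$, the third assertion of Lemma~\ref{lem:tube} would increase the
angle by at least $\pi/2$ over these steps. This is a contradiction, so
$J_{k'}>J_k$ on $\mathcal E$.
\end{proof}

We can now fit the profile to the stepsizes. It consists of plateaus, which
are crossed with the help of the noise, and short ramps, which are crossed
deterministically.

\begin{lemma}[Unbounded rotation]\label{lem:profile}
Let the stepsizes be nonincreasing, satisfy \eqref{eq:rm}, and have
$\sum_\nu(\gamma^\nu)^{3/2}=\infty$. For each $\varrho\in(0,1)$ there is an
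admissible profile for which $\PP(s^\nu\to\infty)\ge1-\varrho$.
\end{lemma}
\begin{proof}
Let $N_j$ be the first index with $T_{0,N_j}\ge2^j$. Put
$\epsilon_j:=(\gamma^{N_j})^{1/2}$ and $c_j:=2^j\epsilon_j$. The indices in
$[N_j,N_{j+1})$ contribute at most $2c_j$ to $\sum_\nu(\gamma^\nu)^{3/2}$, so
$\sum_jc_j=\infty$. We always have $c_{j+1}\le2c_j$, and $c_{j+1}\le c_j/2$
when $\epsilon_{j+1}<\epsilon_j/4$. Summing these inequalities shows that the
sum of $c_j$ over the indices with $\epsilon_{j+1}\ge\epsilon_j/4$ diverges.
The indices with $\epsilon_j<4^{-j}$ have $c_j<2^{-j}$. Therefore, for every
$j_0$,
\begin{equation}\label{eq:useful}
 \sum_{j\in\mathcal J}\min\{c_j,1\}=\infty,\qquad
 \mathcal J:=\{j\ge j_0:\epsilon_{j+1}\ge\epsilon_j/4,\
   \epsilon_j\ge4^{-j}\}.
\end{equation}
Below, $j_0$ is taken sufficiently large in terms of the fixed constants, the
stepsizes, and $\varrho$. In particular, $\epsilon_{j_0}\le1/(6B)$.

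\paragraph{The profile.}
For $j\in\mathcal J$ define
\[
 n_j:=\Bigl\lfloor\frac{2^j}{4(\tau+1)}\Bigr\rfloor,\qquad
 l_j:=\frac{p_0n_j}4,\qquad
 r_j^2:=\frac\sigma2\min\{\epsilon_j,2^{-j}\}\ge\frac\sigma2\,4^{-j}.
\]
The $r_j>0$ are nonincreasing. Let $\mathcal L$ be the continuous piecewise
affine function on $[0,\infty)$ constructed as follows. For each
$j\in\mathcal J$, in increasing order, it has a plateau $[s_j-l_j,s_j]$ of
height $\log r_j$. The first plateau starts at $0$. Consecutive plateaus are
joined by ramps of slope $-\delta$, possibly of length zero. The ramps before
plateau $j$ have total length at most $\delta^{-1}\log(1/r_j)$, which grows
at most linearly in $j$. Since $l_j\le2^j/16$, we have $s_j\le2^j$.

Define $r$ by $\log r(s):=\int\omega(u)\mathcal L(s+u)\,du$. Then
$e^{\mathcal L-\delta}\le r\le e^{\mathcal L}$, the derivative of $\log r$
lies in $[-\delta,0]$, and its second derivative is bounded. On plateau $j$
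we have $sr(s)^2\le2^jr_j^2\le1/2$. At the point $s=s_j+u$ of the next ramp,
\[
 sr(s)^2\le(s_j+u)r_j^2e^{-2\delta u}\le\tfrac12+r_j^2/\delta\le1.
\]
Finally, $\sum_{j\in\mathcal J}l_jr_j^2=\infty$ by \eqref{eq:useful}. So $r$
is admissible.

For $j\in\mathcal J$ let $\mathcal G_j:=\{\underline s_{N_{j+1}}\ge s_j\}$.
Let $\mathcal G_j^-$ be the corresponding event for the predecessor of $j$ in
$\mathcal J$, or the sure event if there is none. We claim that
\begin{equation}\label{eq:stage}
 \PP(\mathcal G_j^-\setminus\mathcal G_j)\le\frac{18}{p_0^2n_j}.
\end{equation}
These bounds sum to at most $\varrho$ when $j_0$ is large. Since
$s_j\to\infty$, the claim proves the lemma.

\paragraph{Crossing a ramp.}
Let $k_0$ be the first index after $N_j$ with $T_{N_j,k_0}\ge2^{j-2}$. If $j$
has a predecessor, then on $\mathcal G_j^-$ the angle stays beyond the
preceding plateau from index $N_j$ on. As long as $s^\nu\le s_j-l_j-1$, we
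have $r'(s^\nu)=-\delta r(s^\nu)$, so each step increases the angle by at
least $\eta\gamma^\nu/8$. The ramp is shorter than $\eta2^{j-5}$. Hence the
angle exceeds $s_j-l_j-1$ at some index not later than $k_0$. On
$\mathcal G_j^-$ we therefore have
\begin{equation}\label{eq:ramp}
 \underline s_{k_0}\ge s_j-l_j-3,\qquad
 r(\underline s_\nu)^2\le e^{6\delta}r_j^2\le\sigma\epsilon_j
 \quad(\nu\ge k_0).
\end{equation}
For the smallest element of $\mathcal J$, both statements hold trivially.

\paragraph{Crossing a plateau.}
For $0\le i<2n_j$, let $k_{i+1}$ be the first index after $k_i$ with
$T_{k_i,k_{i+1}}\ge\tau$. Then
$T_{N_j,k_{2n_j}}\le2^{j-2}+1+2^{j-1}\le2^j-1$, so $k_{2n_j}\le N_{j+1}$.
Because $j\in\mathcal J$, Lemma~\ref{lem:window} applies to each of these
windows with $\epsilon=\epsilon_j$. Its variables $\Xi_i$ are independent,
and Chebyshev's inequality gives
\begin{equation}\label{eq:cheb1}
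 \PP\Bigl(\sum_{i<2n_j}\Xi_i>3Bn_j\Bigr)\le\frac2{n_j}.
\end{equation}
Let $I_i$ be the indicator of $\{J_{k_{i+1}}>J_{k_i}\}$. The variables
$I_i-\EE[I_i\mid\cF_{k_i}]$ are martingale differences bounded by one, so
\begin{equation}\label{eq:cheb2}
 \PP\Bigl(\sum_{i=n_j}^{2n_j-1}\bigl(I_i-\EE[I_i\mid\cF_{k_i}]\bigr)
    <-\frac{p_0n_j}4\Bigr)\le\frac{16}{p_0^2n_j}.
\end{equation}

Suppose that $\mathcal G_j^-$ occurs and that the events in \eqref{eq:cheb1}
and \eqref{eq:cheb2} do not. Put $X_i:=|t^{k_i}|/(\sigma\epsilon_j)$. Then
$X_0\le4^j\bar t/\sigma$. By \eqref{eq:ramp} and Lemma~\ref{lem:window},
$X_{i+1}\le X_i/4+\Xi_i$. Hence
\[
 \sum_{i=n_j}^{2n_j-1}X_i\le\tfrac43\,4^{-n_j}X_0+\tfrac43\sum_{i<2n_j}\Xi_i
 \le5Bn_j.
\]
At least $n_j/2$ of these indices thus have $X_i\le10B$, and for them
$\EE[I_i\mid\cF_{k_i}]\ge p_0$. It follows that $\sum_iI_i\ge p_0n_j/4=l_j$.
With \eqref{eq:ramp}, this gives
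\[
 \underline s_{N_{j+1}}\ge s_j-l_j-3+\tfrac\pi2l_j\ge s_j.
\]
So $\mathcal G_j$ occurs, and \eqref{eq:stage} is proved.
\end{proof}

\subsection{Nonstationary accumulation points}

\begin{theorem}[Failure beyond the threshold]\label{th:counter}
Fix $\lambda\in(0,1)$, $0<\rho<\beta$, and $\varrho\in(0,1)$. Let the
stepsizes be nonincreasing, satisfy \eqref{eq:rm}, and have
$\sum_\nu(\gamma^\nu)^{3/2}=\infty$. Use the standard relaxation and $H=I$.
There are $\eta,\sigma>0$, an objective $F$ on $\RR^{12}$, and a
deterministic starting point such that, with the constraints and noise
\eqref{eq:example}, Assumptions~\ref{as:lip}, \ref{as:noise},
and~\ref{as:bound} hold and the following event has probability at least
$1-\varrho$:
\[
 \limsup_{\nu\to\infty}\|d(x^\nu)\|\ge3\eta/8,
\]
some accumulation point is not a KKT point, and $F(x^\nu)$ does not converge.
\end{theorem}
\begin{proof}
Take the profile of Lemma~\ref{lem:profile} and the objective \eqref{eq:F}.
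Let $\chi$ be the closure of the bounded set $\cT$, and let $U$ be an open
ball containing it. The three assumptions hold by Lemmas~\ref{lem:regular}
and~\ref{lem:tube} and by \eqref{eq:example}. We work on the event that
$s^\nu\to\infty$ and $\sum_\nu\gamma^\nu\xi_\nu$ converges. Its probability
is at least $1-\varrho$.

\paragraph{The direction does not vanish.}
The sequence $a_\nu:=a(\underline s_\nu)$ is nondecreasing and tends to
infinity. Its increments tend to zero, because $J_{\nu+1}-J_\nu\le1$ and
$r(s)\to0$. By \eqref{eq:snow}, \eqref{eq:Y}, and the definition of $\cT$, we
have $y^\nu-\Gamma(a_\nu)\to0$. Hence $A(y^\nu)-\cos a_\nu\to0$. Suppose that,
for some $\epsilon>0$ and all large $\nu$,
\begin{equation}\label{eq:track}
 |(v^\nu)^3-v^\nu-\cos a_\nu|\le\tfrac38-\epsilon.
\end{equation}
For a large integer $i$, consider the interval of indices with
$a_\nu\in[(2i-1)\pi,2i\pi]$. Along it, $\cos a_\nu$ is nondecreasing and goes
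from $-1+o(1)$ to $1-o(1)$ as $i\to\infty$. At its first index,
\eqref{eq:track} gives $v^3-v<-1/2$, which forces $v<-1$. Likewise, $v>1$ at
its last index. The increments of $v^\nu$ tend to zero, so the interval
contains indices $\nu'<\nu''$ with $v^{\nu'}=-\frac12+o(1)$ and
$v^{\nu''}=\frac12+o(1)$. The polynomial $v^3-v$ equals $\frac38$ at
$-\frac12$ and $-\frac38$ at $\frac12$. Thus \eqref{eq:track} gives
$\cos a_{\nu'}>0>\cos a_{\nu''}$, contradicting monotonicity. We conclude that
\begin{equation}\label{eq:limsup}
 \limsup_{\nu\to\infty}|(v^\nu)^3-v^\nu-A(y^\nu)|\ge\tfrac38.
\end{equation}
The formula for $d_v$ now gives $\limsup_\nu\|d(x^\nu)\|\ge3\eta/8$. By
compactness and Lemma~\ref{lem:basic}, some accumulation point lies outside
$\cS$.

\paragraph{The objective does not converge.}
Inequality \eqref{eq:scalar} with $\alpha=0$ gives $t^\nu\to0$, and we also
have $w^\nu\to0$. Hence
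\[
 F(x^\nu)=\eta\,Q(v^\nu,A(y^\nu))+o(1),\qquad
 Q(v,A):=\tfrac14v^4-\tfrac12v^2-vA.
\]
By \eqref{eq:limsup}, there are arbitrarily large $k$ with
$|\partial_vQ(v^k,A(y^k))|\ge1/3$. Let $k'$ be the first index after $k$ with
$T_{k,k'}\ge1$. Between $k$ and $k'$, the value $A(y^\nu)$ changes by $o(1)$
and $v^\nu$ changes by at most $16\eta$. So $v^3-v$ changes by at most
$176\eta<10^{-2}$, and $\partial_vQ$ keeps its sign and has modulus at least
$1/4$. Consequently $v^\nu$ moves downhill by at least $\eta/4$, and
\[
 F(x^{k'})\le F(x^k)-\eta^2/16+o(1).
\]
Thus $F(x^\nu)$ is not a Cauchy sequence.
\end{proof}

\begin{corollary}[Exact stepsize threshold]\label{cor:threshold}
Fix $\lambda$, $\rho$, and $\beta$, use the standard relaxation, and let
$(\gamma^\nu)$ be a nonincreasing sequence satisfying \eqref{eq:rm}. The
following are equivalent.
\begin{enumerate}
\item $\sum_\nu(\gamma^\nu)^{3/2}<\infty$.
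\item Whenever Assumptions~\ref{as:lip}, \ref{as:noise}, and~\ref{as:bound}
      hold, almost surely all accumulation points of \eqref{eq:iter} are KKT
      points.
\item Whenever these assumptions hold, $F(x^\nu)$ converges almost surely.
\end{enumerate}
For $\gamma^\nu=\gamma^0(\nu+1)^{-p}$ with $1/2<p\le1$, they hold exactly
when $p>2/3$.
\end{corollary}
\begin{proof}
Theorem~\ref{th:conv}(a) shows that the first statement implies the other
two. If the first fails, Theorem~\ref{th:counter} refutes both.
\end{proof}

\begin{remark}[Which hypotheses the example avoids]
Every point $(0,\Gamma(a),v,0)$ with $v^3-v=\cos a$ is a KKT point of the
example. Along a smooth branch of solutions, the derivative of the objective
value with respect to $\cos a$ is $-\eta v$. So the KKT values contain an
interval, in agreement with \cite[Theorem~3.8]{source}. The two constraint
gradients are parallel exactly when $w=0$. So CRCQ fails at these points, in
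agreement with Theorem~\ref{th:conv}(b).
\end{remark}

\section{Conclusions}

For the standard relaxation and nonincreasing stepsizes, the weak Sard
condition can be deleted from the convergence theorem for ghost stochastic
approximation precisely when $\sum_\nu(\gamma^\nu)^{3/2}$ is finite. For
slower decay, fluctuations of the relaxation can move the multiplier between
nearly parallel constraints and keep the iterates from settling. A constant
rank condition excludes this effect. So does damping the relaxation, with no
further assumption on the problem. Under either of these, every Robbins--Monro
sequence gives almost-sure convergence to the KKT set.

Our results retain the bounded iterates and the unbiased direction oracle
assumed in \cite{source}. We have not characterized the nonmonotone stepsizes
for which the standard method always converges, and we have not tried to
minimize the dimension of the counterexample.

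\end{document}
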